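\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,array}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rx}{\mathsf{x}}
\newcommand{\rv}{\mathsf{v}}
\newcommand{\rw}{\mathsf{w}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\Dem}{\mathrm{Dem}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\all}{\mathrm{all}}

\begin{document}
\title{On the Universality of Index Coding at Every Rational Broadcast Rate Above Two}
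\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether an index coding instance has broadcast rate at most two can be decided in polynomial time. This paper shows that the general index coding problem is already present at every rational rate above two. For each fixed rational $\rho>2$, we give a polynomial-time construction that turns an arbitrary instance $\I$ and an integer $r$ into a unicast instance $\J$, whose side information need not be symmetric. The broadcast rate of $\J$ is at least $\rho$, with equality if and only if the broadcast rate of $\I$ is at most $r$. The same holds for the vector linear rate over every finite field. Codes that attain the two rates exactly also correspond, with the block length multiplied by an explicit factor. For nonlinear codes, this last statement assumes that $\I$ has an acyclic set of size $r$. Each user of $\J$ has at most $\lceil\rho\rceil$ interfering messages, and at most two if $\rho=2+1/a$ for an integer $a\ge2$. Together with a theorem of Yashfe on the entropy region, this gives a dichotomy: for a fixed rational $\rho$, the question whether the broadcast rate is at most $\rho$ is decidable if and only if $\rho\le2$. In particular, it is undecidable for rate $3$ with three interfering messages per user, and for rate $5/2$ with two.
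\end{abstract}

\begin{IEEEkeywords}
Index coding, broadcast rate, nonlinear code, interference alignment, polymatroid, undecidability.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} the index coding problem \cite{BK,BBJK}, a server holds several messages and talks to its users over a noiseless broadcast channel. Each user wants one message and already has some of the others. The messages that it neither wants nor has are its interfering messages. The broadcast rate $\beta$ is the least number of transmissions per message symbol, in the limit of long messages. Network coding and matroid representability both reduce to this problem \cite{RSG,EEL}.

Index codes may be linear or nonlinear. The best linear rate depends on the characteristic of the field, and it can exceed $\beta$ over all fields \cite{DFZ05,RSG,BKL11}. Sharififar, Sadeghi and Aboutorab \cite{SSA22} showed how economically such behavior can be produced by writing matroid constraints directly into the interfering sets. They built two unicast instances of rate $4$, one with an optimal linear code only in characteristic three and the other only outside characteristic three. From these they obtained instances of rates $8$ and $12$ whose optimal codes are nonlinear. They later treated every prime characteristic \cite{SSA24}. The general reductions, by contrast, produce instances whose rate grows with the network or matroid. The examples of \cite{SSA22} therefore raise a question. How much of the general problem remains when the number of transmissions is a small constant and each user has only a few interfering messages?

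The known results at low rates are largely positive. Instances with $\beta\le2$ can be recognized in polynomial time, and linear codes are optimal for them \cite{BKL13,MCJ}. For every other instance, a chain of alignment conditions gives a bound $\beta\ge2+1/a$ with $a$ a positive integer. This bound is tight for large families of instances \cite{Jafar,SunJafar}, although Sun and Jafar \cite{SunJafar} found a small instance that needs a non-Shannon inequality. For scalar linear codes with three transmissions, Krishnan and Lalitha \cite{KL,LK} gave necessary conditions and sufficient conditions. Over a fixed field that scalar problem is NP-complete \cite{Peeters}.

At the other end, Li \cite{Li} proved that the solvability of a network, and hence of an index coding instance, is undecidable; see also K\"uhne and Yashfe \cite{KY}. Yashfe \cite{Yashfe} proved that membership in the closure of the entropy region is undecidable. The recent preprint \cite[App.~A]{Bag} treats the question whether a specified achievable broadcast rate can be strictly improved. In the index coding problems obtained from these works, the target rate is part of the input.

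In this paper, we show that nothing is lost by fixing the rate at any rational number $\rho>2$ and allowing only $\lceil\rho\rceil$ interfering messages per user. The result is similar in spirit to the reduction of multiple-unicast network coding to two unicast sessions \cite{Kamath}. Each message of the new instance consists of many subsymbols. A system of rank constraints, each involving three messages, forces certain pairs of messages to differ in exactly one subsymbol. The original instance is then run on these subsymbols. The constraints are analyzed with the polymatroid axioms alone, so they bind linear and nonlinear codes alike.

\subsection{Summary of Contributions}
\begin{enumerate}
\item For every rational $\rho>2$, Theorem~\ref{thm:main} reduces the question ``is the rate of $\I$ at most $r$?'' to the question ``is the rate of $\J$ equal to $\rho$?'', where $\J$ is unicast and each of its users has at most $\lceil\rho\rceil$ interfering messages. The same $\J$ serves for
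\begin{enumerate}
\item the broadcast rate and the linear rate over each finite field;
\item exact attainment by linear codes, with the block length multiplied by an explicit factor;
\item exact attainment by nonlinear codes, with the same factor, provided that $\I$ has an acyclic set of size $r$.
\end{enumerate}
\item Using \cite{Yashfe} and \cite{Li}, Theorem~\ref{thm:undec} shows that for each fixed rational $\rho>2$ it is undecidable whether $\beta\le\rho$, and undecidable whether some code has rate at most $\rho$. Thus the characterization of rate two in \cite{BKL13,MCJ} has no algorithmic counterpart at any larger rational rate.
\item Corollary~\ref{cor:fields} moves the dependence on characteristic three, and the insufficiency of linear coding, to every rational rate above two. At the rates $5/2,7/3,9/4,\dots$, two interfering messages per user suffice.
\end{enumerate}
Table~\ref{tab} shows how the paper is organized.

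\begin{table}[h]
\centering
\caption{Organization of the Paper}\label{tab}
\begin{tabular}{|c|m{12.5cm}|}
\hline
Section & Content\\ \hline
\ref{sec:model} & Instances, codes and rank functions. Two general lemmas, proved in Appendix~\ref{app:general}.\\ \hline
\ref{sec:main} & The reduction theorem and its consequences. The reductions from the known undecidable problems are in Appendix~\ref{app:undec}.\\ \hline
\ref{sec:bundles} & An arbitrary instance is described by rank constraints on triples of bundles.\\ \hline
\ref{sec:instance} & These constraints are imposed by the users of a unicast instance of rate $\rho$.\\ \hline
\ref{sec:converse} & Codes for the original instance are recovered from codes for the new one.\\ \hline
\end{tabular}
\end{table}

\section{System Model and Background}\label{sec:model}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and use $\sqcup$ for disjoint union. The sets $X+\sigma$ and $X-\sigma$ are obtained from $X$ by adding and removing the element $\sigma$. For an indexed family $(E_\sigma)$, we put $E_U=\{E_\sigma:\sigma\in U\}$. All fields are finite. All alphabets are finite and have at least two elements.

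\subsection{System Model}
\begin{defn}[Instance]
An instance $\I$ has a message set $[n]$ and a finite set of users. A user is a pair $(i,B)$ with $i\in[n]$ and $B\subseteq[n]-i$. It requests message $i$, its \emph{interferers} are the messages in $B$, and it knows all messages outside $B+i$. The instance is \emph{unicast} if each message $i$ is requested by exactly one user $(i,B_i)$. In that case we also call $B_i$ the set of interferers of the message $i$.
\end{defn}
We assume that every message is requested. An unrequested message can be deleted without affecting the existence of codes.

\begin{defn}[Acyclic Set]
A set $\{i_1,\dots,i_r\}$ of $r$ messages is acyclic if, in some ordering, there are users $(i_k,B^k)$, $k\in[r]$, with $\{i_1,\dots,i_{k-1}\}\subseteq B^k$.
\end{defn}

\subsection{General and Linear Index Codes}
\begin{defn}[Index Code]
A $(t,\ell)$ code for $\I$ over an alphabet $\X$ is a map $\phi:(\X^t)^n\to\X^\ell$ such that, for each user $(i,B)$, the message $x_i$ is determined by $\phi(x)$ and $(x_j)_{j\notin B+i}$. Its rate is $\ell/t$. The code is linear over $\F$ if $\X=\F$ and $\phi$ is $\F$-linear.
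\end{defn}

\begin{defn}[Broadcast Rates]
The broadcast rate $\beta(\I)$ is the infimum of the rates of all codes for $\I$. The linear rate $\lambda_\F(\I)$ is the infimum over the linear codes over $\F$, and $\lambda(\I)=\inf_\F\lambda_\F(\I)$.
\end{defn}
The value of $\beta$ is unchanged if the alphabet is fixed, and it is at least the size of any acyclic set \cite{AK}.

\subsection{The Rank Function of a Code}
A \emph{polymatroid} is a monotone submodular set function $g$ with $g(\emptyset)=0$. Commas in its argument join elements or sets of elements of the ground set, and $g(\all)$ is the rank of the whole ground set. We put $g(S\mid T)=g(S,T)-g(T)$. For fixed $T$, the function $g(\cdot\mid T)$ is again a polymatroid. Enlarging $T$ cannot increase $g(S\mid T)$, and
\begin{align}
g(S\mid T)&\le g(S\mid U)+g(U\mid T),\label{eq:tri}\\
g(S\mid T,U)&\ge g(S\mid T)-g(U\mid T).\label{eq:loss}
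\end{align}
We say that $T$ \emph{spans} $S$ if $g(S\mid T)=0$. In that case, adding $S$ to a set that contains $T$ does not change its rank.

\begin{defn}[Rank Function]
Consider a $(t,\ell)$ code over $\X$. Let the message vector $\omega$ be uniform and let $\y$ be its codeword. The rank function of the code is $g(S)=H(\y\mid\omega_{S^c})$, where $S$ is a set of messages and logarithms have base $|\X|$.
\end{defn}
This is the polymatroid used in the standard converse bound \cite{BKL13,AK}. It satisfies $g(\all)\le\ell$, and $g(i)=g(i\mid B)=t$ for every user $(i,B)$. For a linear code, $g(S)$ is the rank of the columns of the encoding matrix that belong to $S$.

From now on, $\rho=L/a>2$ is a fixed fraction in lowest terms.

\begin{defn}[Feasible Polymatroids]
For an instance $\J$, let $\Pp(\J)$ be the polytope of polymatroids $g$ on its messages such that $g(\all)\le L$, and $g(i)=g(i\mid B)=a$ for every user $(i,B)$.
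\end{defn}

The next two lemmas lead from rank functions back to codes. They are proved in Appendix~\ref{app:general}.

\begin{lem}\label{lem:minor}
Let $\I$ be an instance with $n$ messages, and let $g$ be the rank function of a code for another instance $\J$. Let $\Kk$ be a set of messages of $\J$, and let $\xi_1,\dots,\xi_n$ be distinct messages of $\J$ outside $\Kk$. Suppose that
\[
g(\xi_{[n]}\mid\Kk)\le c,\qquad g(\xi_i\mid\Kk,\xi_B)\ge b>0\quad\text{for every user $(i,B)$ of $\I$}.
\]
Then $\beta(\I)\le c/b$. If the code is linear over $\F$, then $\lambda_\F(\I)\le c/b$.
\end{lem}

\begin{defn}[Cell]
Given a code, a message vector $\omega$ and a set $S$ of messages, the cell $\Gamma(S,\omega)$ is the set of message vectors that have the same codeword as $\omega$ and agree with $\omega$ outside $S$.
\end{defn}

\begin{lem}\label{lem:pointwise}
Consider an $(a,L)$ code for $\J$ over an alphabet of size $Q$, and put $g_\omega(S)=a|S|-\log_Q|\Gamma(S,\omega)|$. An affine identity that holds for all $g\in\Pp(\J)$ also holds for $g_\omega$, for every message vector $\omega$.
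\end{lem}

\section{Main Results}\label{sec:main}
Put
\[
d(\rho)=\begin{cases}\lfloor\rho\rfloor,& L\equiv1\pmod a,\\ \lceil\rho\rceil,&\text{otherwise.}\end{cases}
\]
Thus $d(3)=3$, and $d(2+1/a)=2$ for every $a\ge2$.

\begin{thm}\label{thm:main}
Fix $\rho=L/a>2$ in lowest terms. Let $\I$ be an instance with $n$ messages, let $r$ be an integer with $1\le r\le n$, and put $N=n+r$. One can construct in polynomial time a unicast instance $\J=\J_\rho(\I,r)$ in which every user has at most $d(\rho)$ interferers, such that $\beta(\J)\ge\rho$ and the following hold.
\begin{enumerate}
\item[(a)] $\beta(\J)=\rho$ if and only if $\beta(\I)\le r$.
\item[(b)] For every field $\F$, $\lambda_\F(\J)=\rho$ if and only if $\lambda_\F(\I)\le r$. The same holds for $\lambda$.
\item[(c)] For every field $\F$ and integer $T\ge1$, the instance $\J$ has an $(aT,LT)$ linear code over $\F$ if and only if $T=Nt$ for an integer $t$ such that $\I$ has a $(t,rt)$ linear code over $\F$.
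\item[(d)] Suppose that $\I$ has an acyclic set of size $r$. Then $\J$ has an $(a,L)$ code over an alphabet of size $Q$ if and only if $Q=q^N$ for an integer $q$ such that $\I$ has a $(1,r)$ code over an alphabet of size $q$.
\end{enumerate}
\end{thm}

\begin{proof}
Proposition~\ref{prop:list} describes $\I$ by a list of rank constraints, and Proposition~\ref{prop:instance} turns this list into $\J$. Part (i) of the latter bounds the number of interferers. Part (iii) gives $\beta(\J)\ge\rho$, because the rescaled rank function of a code of smaller rate would be a point of $\Pp(\J)$ with $g(\all)<L$. Part (ii) then gives all the ``if'' statements. The ``only if'' statements are Propositions~\ref{prop:rates}, \ref{prop:linear} and~\ref{prop:exact}.
\end{proof}

Part (d) covers all codes of rate exactly $\rho$, since an $(aT,LT)$ code over $\X$ is an $(a,L)$ code over $\X^T$.

\begin{rem}
Suppose that every user of an instance with $m$ messages has at most $d$ interferers. Then a $(d+1)\times m$ Vandermonde matrix over a large field is an encoding matrix \cite{BK}, so $\beta\le d+1$. With fewer than $\lfloor\rho\rfloor$ interferers, rate $\rho$ is therefore always achievable. Hence $d(\rho)$ is the best possible bound when $L\equiv1\pmod a$, and it is within one of the best in all cases.
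\end{rem}

Let $\overline{\Gamma^*_k}$ be the closure of the set of entropy functions $S\mapsto H(Z_S)$ of $k$ random variables with finite ranges. We use two known theorems.

\begin{prop}[Yashfe \cite{Yashfe}, Li \cite{Li}]\label{prop:known}
\leavevmode
\begin{enumerate}
\item No algorithm decides, given $k$ and an integer-valued function $h$ on the subsets of $[k]$, whether $h\in\overline{\Gamma^*_k}$ \cite{Yashfe}.
\item No algorithm decides whether a given acyclic network has a solution over some alphabet, when each source message and each edge carries one symbol \cite{Li}.
\end{enumerate}
\end{prop}

\begin{thm}\label{thm:undec}
Fix a rational number $\rho$. If $\rho\le2$, then whether $\beta(\J)\le\rho$ can be decided in polynomial time. If $\rho>2$, then both of the following questions are undecidable, even for unicast instances $\J$ with at most $d(\rho)$ interferers per user.
\begin{enumerate}
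\item Is $\beta(\J)\le\rho$?
\item Does $\J$ have a code of rate at most $\rho$ over some alphabet?
\end{enumerate}
\end{thm}

\begin{proof}
The statement for $\rho\le2$ is known. An instance has $\beta=1$ if no user has an interferer, and $\beta\ge2$ otherwise. The case $\beta=2$ is recognized in polynomial time \cite{BKL13}.

Let $\rho>2$. Lemma~\ref{lem:entropic} in Appendix~\ref{app:undec} reduces the first problem of Proposition~\ref{prop:known} to deciding whether $\beta(\I)\le r$. Theorem~\ref{thm:main}(a) reduces this to question 1). Lemma~\ref{lem:network} reduces the second problem to the existence of a $(1,r)$ code for an instance with an acyclic set of size $r$. Theorem~\ref{thm:main}(d) reduces this to question 2).
\end{proof}

\begin{cor}\label{cor:fields}
For every rational $\rho>2$, there are unicast instances $\J_1,\J_2,\J_3$, each with broadcast rate $\rho$ and at most $d(\rho)$ interferers per user, such that
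\begin{enumerate}
\item $\J_1$ has a linear code of rate $\rho$ over $\F$ if and only if $\F$ has characteristic three;
\item $\J_2$ has such a code if and only if $\F$ does not have characteristic three;
\item $\lambda(\J_3)>\rho$.
\end{enumerate}
\end{cor}

\begin{proof}
The instance $\I_1$ of \cite{SSA22} has a $(t,4t)$ linear code over $\F$ if and only if $\F$ has characteristic three. The instance $\I_2$ of \cite{SSA22} has one if and only if $\F$ has any other characteristic. Apply Theorem~\ref{thm:main}(c) to each, with $r=4$.

By \cite[Thm.~1.2]{BKL11}, there is an instance $\I$ with $\beta(\I)<\lambda(\I)$. Choose positive integers $b,r$ with $b\beta(\I)\le r<b\lambda(\I)$. Split each message into $b$ messages, and replace each user by $b$ users that have its side information and request one part each. This multiplies $\beta$ and $\lambda$ by $b$. Now apply Theorem~\ref{thm:main}(a) and (b).
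\end{proof}

\section{From an Arbitrary Instance to Constraints on Triples}\label{sec:bundles}
Fix $\I$, $r$ and $N=n+r$. Until Section~\ref{sub:large}, we assume that $2<\rho\le3$.

\subsection{Registers and the Register Code}
\begin{defn}[Registers]
There are $n$ input registers $\rx_1,\dots,\rx_n$, $n$ mask registers $\rv_1,\dots,\rv_n$, $r$ output registers $\rw_1,\dots,\rw_r$, and $(L-1)N$ \emph{plain} registers. The input, mask and output registers, together with $2N$ of the plain registers, are called \emph{basic}. The other $(L-3)N$ plain registers are called \emph{extra}.

A set of registers is \emph{free} if it contains no pair $\{\rx_j,\rv_j\}$. A \emph{bundle} is a free set of $N$ basic registers. A \emph{frame} is a free set of $3N$ basic registers.
\end{defn}
Every free set of basic registers lies in a frame, and every free set lies in a free set of $LN$ registers.

\begin{defn}[Separable Sets]\label{def:sep}
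A register $\sigma\in U$ is \emph{recoverable in $U$} if one of the following holds:
\begin{enumerate}
\item[(R1)] $\sigma$ is plain;
\item[(R2)] $\sigma\in\{\rx_j,\rv_j\}$ for some $j$, and the other register of this pair is not in $U$;
\item[(R3)] $\sigma$ is an output register and $U$ is free;
\item[(R4)] $\sigma=\rx_i$, the set $U$ contains no output register, and $\{j:\rx_j\in U\}\subseteq B+i$ for some user $(i,B)$ of $\I$.
\end{enumerate}
A set $T$ is \emph{separable from} $T'$ if $T\cap T'=\emptyset$ and every register of $T$ is recoverable in $T\cup T'$.
\end{defn}
A register stays recoverable when other registers are removed from $U$, and when plain registers are added to $U$. Two disjoint sets with a free union are separable from each other.

\begin{exmp}\label{ex:sep}
Let $O_j$ be the set of all input and mask registers other than $\rx_j$ and $\rv_j$. By (R2), each of $\{\rx_j\}$ and $\{\rv_j\}$ is separable from $O_j$. If $(i,B)$ is a user of $\I$, then $\{\rx_i\}$ is separable from $\rv_{[n]}\cup\rx_B$ by (R4).
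\end{exmp}

\begin{lem}\label{lem:code}
Let $\J$ be a unicast instance in which each message $M$ is assigned a set $\supp(M)$ of $aN$ registers, called its support. Suppose that the support of every message is separable from the union of the supports of its interferers. Then each $(t,\ell)$ code for $\I$ gives an
\begin{equation}\label{eq:params}
\bigl(aNt,\ LNt+\max\{0,\ell-rt\}\bigr)
\end{equation}
code for $\J$ over the same alphabet. The new code is linear if the given one is.
\end{lem}

\begin{proof}
Give the alphabet $\X$ the structure of an abelian group, using the field addition in the linear case. Pad the given encoder with zeros if $\ell<rt$. Write it as $(\phi_1,\dots,\phi_r,\phi')$, where each $\phi_k$ has $t$ symbols and $\phi'$ has $\max\{0,\ell-rt\}$ symbols.

A message of $\J$ consists of one element of $\X^t$ for each register in its support. The value of a register is the sum of the elements that the messages assign to it. The server broadcasts the values of all plain registers, together with
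\[
\rx_j+\rv_j\quad(j\in[n]),\qquad \phi_k(\rx_1,\dots,\rx_n)+\rw_k\quad(k\in[r]),\qquad \phi'(\rx_1,\dots,\rx_n).
\]
This gives the parameters in \eqref{eq:params}.

Let $T$ be the support of a requested message, and let $T'$ be the union of the supports of its interferers. The user knows the value of every register outside $U=T\cup T'$. Under (R1) or (R2), it reads $\sigma$ from the broadcast. Under (R3), it first finds all input registers and then subtracts $\phi_k$. Under (R4), it obtains the whole codeword of $(\rx_1,\dots,\rx_n)$ and runs the decoder of $(i,B)$. So it learns every register in $T$. Since $T\cap T'=\emptyset$, it knows the contributions of all other messages to these registers, and it subtracts them.
\end{proof}

\subsection{Rank Constraints on Bundles}
We now consider polymatroids $f$ whose ground elements are bundles, with $f(X)=1$ for every bundle $X$. Thus $f(X,Y)$ is the rank of a set of two ground elements.

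\begin{defn}[Admissible Constraints]
Let $X,Y,Z$ be bundles, not necessarily distinct.
\begin{itemize}
\item The constraint $\Sep(X;Y,Z)$ says that $f(X\mid Y,Z)=1$. It is admissible if $X$ is separable from $Y\cup Z$.
\item The constraint $\Col(X;Y,Z)$ says that $f(X,Y,Z)\le2$. It is admissible if there is a frame $Y\sqcup Z\sqcup F$ such that $F$ is separable from $X\cup Y\cup Z$. The bundle $F$ is recorded with the constraint.
\end{itemize}
A statement about $f$ \emph{can be forced} if it follows from a list of admissible constraints that is computable in polynomial time.
\end{defn}
Lists can be concatenated, so polynomially many statements can be forced together.

\begin{lem}\label{lem:line}
Let $X,Y,Z$ be bundles such that $Y$ and $Z$ are disjoint, $Y\sqcup Z$ is free, and $X\subseteq Y\sqcup Z$. It can be forced that $f(Y,Z)=2$ and that $Y,Z$ span $X$.
\end{lem}
\begin{proof}
Extend $Y\sqcup Z$ to a frame. The constraints $\Sep(Y;Z,Z)$ and $\Col(X;Y,Z)$ are admissible, and they give both statements.
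\end{proof}

The next lemma is the main step. It derives a fractional rank from constraints with integer ranks. The M-network forces half-integer ranks in a comparable way \cite{DFZ07}.

\begin{lem}\label{lem:step}
Let $X,X'$ be bundles whose union is free and has $N+1$ registers. It can be forced that $f(X'\mid X)\le1/N$.
\end{lem}
\begin{proof}
Put $S=X\cap X'$ and write $X'=S+\tau$. Choose a frame $X\sqcup Y\sqcup Z$, split into three bundles, with $\tau\in Y$. Write $Z=\{\sigma_1,\dots,\sigma_N\}$ and put
\[
X_k=S+\sigma_k,\qquad Z_k=Z-\sigma_k+\tau\qquad(k\in[N]).
\]
Impose $\Sep(Z;X,Y)$, and apply Lemma~\ref{lem:line} to the inclusions
\begin{align}
&X'\subseteq X\sqcup Y,\qquad X'\subseteq X\sqcup Z_k,\label{eq:inc1}\\
&Z\subseteq X_k\sqcup Z_k,\label{eq:inc2}\\
&X_j\subseteq X\sqcup Z_k\quad(j<k),\qquad X_k\subseteq X\sqcup Z.\label{eq:inc3}
\end{align}
Let $\delta=f(X'\mid X)$. By submodularity and \eqref{eq:inc1},
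\[
f(X,Y,Z_k)\le f(X,X',Y)+f(X,X',Z_k)-f(X,X')=3-\delta.
\]
By \eqref{eq:inc2}, we have $f(X,Y,Z_k,X_k)\ge f(X,Y,Z)=3$. Hence $f(X_k\mid X,Y,Z_k)\ge\delta$. By \eqref{eq:inc3}, the bundles $X,Z_k$ span $X_1,\dots,X_{k-1}$, so
\[
f(X_k\mid X,X_1,\dots,X_{k-1})\ge f(X_k\mid X,Y,Z_k)\ge\delta.
\]
Sum over $k$. Since $X,Z$ span every $X_k$, we obtain
\[
N\delta\le f(X_1,\dots,X_N\mid X)\le f(Z\mid X)\le1.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:dist}
Let $X,Z$ be bundles with a free union. The following can be forced:
\begin{enumerate}
\item $f(Z\mid X)=|Z\setminus X|/N$;
\item $X,Z$ span $Y$, for any given bundle $Y\subseteq X\cup Z$.
\end{enumerate}
\end{lem}
\begin{proof}
Work in a frame that contains $X\cup Z$.

1) Pass from $X$ to $Z$ by exchanging one register at a time. Lemma~\ref{lem:step} and \eqref{eq:tri} give the upper bound $f(Z\mid X)\le|Z\setminus X|/N$. For the lower bound, choose a bundle $Z'$ in the frame that is disjoint from $X$ and contains $Z\setminus X$. Impose $\Sep(Z';X,X)$, and force the upper bound for the pair $Z,Z'$. Then
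\[
f(Z\mid X)\ge f(Z'\mid X)-f(Z'\mid Z)\ge1-\frac{|Z'\setminus Z|}{N}=\frac{|Z\setminus X|}{N}.
\]

2) Let $e=|X\cap Z|$. The frame has $N+e\ge2e$ registers outside $X\cup Z$. Choose two disjoint sets $T_1,T_2$ among them, each of size $e$, and put $Z_i=(Z\setminus X)\cup T_i$. By Lemma~\ref{lem:line}, we can force each of the pairs $X,Z_1$ and $X,Z_2$ to have rank two and to span $Y$ and $Z$.

Let $Z_3$ be the complement of $X\sqcup Z_2$ in the frame, and impose $\Sep(Z_3;X,Z_2)$. Since $Z_3\cap Z_1=T_1$, part 1) and \eqref{eq:tri} give
\[
f(Z_1\mid X,Y,Z)\ge f(Z_1\mid X,Z_2)\ge1-f(Z_3\mid Z_1)=\frac eN.
\]
Therefore $f(X,Y,Z)=2-f(Z_1\mid X,Y,Z)\le2-e/N$. By part 1), the right side equals $f(X,Z)$.
\end{proof}

\subsection{The Constraints That Describe $\I$}
Split the $2N$ plain basic registers into two bundles $E_0$ and $F_0$, and fix a register $\pi\in E_0$. For each input or mask register $\sigma$, define the bundle $E_\sigma=E_0-\pi+\sigma$.

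\begin{defn}[Test]
With $O_j$ as in Example~\ref{ex:sep}, a test is a pair $(\sigma,U)$ of one of the following forms:
\begin{enumerate}
\item[(T1)] $\sigma=\rx_i$ and $U\subseteq\rv_{[n]}\cup\rx_B$, for a user $(i,B)$ of $\I$;
\item[(T2)] $\sigma\in\{\rx_j,\rv_j\}$ and $U\subseteq O_j$, for some $j\in[n]$.
\end{enumerate}
\end{defn}

\begin{prop}\label{prop:list}
There is a list $\Ll$ of admissible constraints, computable in polynomial time, which implies
\begin{align}
f(E_\sigma\mid E_0,E_U)&=1/N\quad\text{for every test }(\sigma,U),\label{eq:f-test}\\
f(E_{\rx_1},\dots,E_{\rx_n}\mid E_0,E_{\rv_1},\dots,E_{\rv_n})&\le r/N.\label{eq:f-total}
\end{align}
\end{prop}
\begin{proof}
Lemma~\ref{lem:dist} forces $f(E_\sigma\mid E_0)=1/N$, which gives the upper bound in \eqref{eq:f-test}. It is enough to force the lower bound when $U$ is the largest set allowed in (T1) or (T2). There is one such test for each user of $\I$, and there are $2n$ others.

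Fix such a test. Let $Y$ be a bundle made of $\pi$, the input registers of $U$, and enough registers of $F_0$. It exists because $n+1\le N$. Define $Z$ in the same way from the mask registers of $U$. By Example~\ref{ex:sep}, the constraint $\Sep(E_\sigma;Y,Z)$ is admissible, and we impose it. Using Lemma~\ref{lem:dist}, force $f(E_0\mid Y)=(N-1)/N$. Also force each $E_\tau$, $\tau\in U$, to be spanned by $E_0,Y$ or by $E_0,Z$, according to the type of $\tau$. By \eqref{eq:loss},
\[
f(E_\sigma\mid E_0,E_U)\ge f(E_\sigma\mid E_0,Y,Z)\ge f(E_\sigma\mid Y,Z)-f(E_0\mid Y)=\frac1N.
\]

For \eqref{eq:f-total}, let $Z_0$ be the bundle of all mask and output registers. Then $E_0\sqcup Z_0\sqcup F_0$ is a frame. The registers of $F_0$ are plain, so $\Col(E_\sigma;E_0,Z_0)$ is admissible for every input or mask register $\sigma$. Impose these constraints and $\Sep(E_0;Z_0,Z_0)$. Then $E_0,Z_0$ span every $E_\sigma$, so $E_0$ and all the $E_\sigma$ have joint rank at most two. The tests $(\rv_j,\rv_{[j-1]})$ give $f(E_0,E_{\rv_1},\dots,E_{\rv_n})=1+n/N$. The difference is at most $1-n/N=r/N$.
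\end{proof}

\section{The Index Coding Instance $\J$}\label{sec:instance}
In this section, the constraints are written into interfering sets. We follow the approach that \cite{SSA22} takes for matroid constraints: auxiliary users bound ranks from above, and copies of messages keep the instance unicast.

\begin{prop}\label{prop:instance}
Let $\rho=L/a>2$, and let $\Ll$ be a list of admissible constraints that contains a $\Sep$ constraint. One can construct in polynomial time a unicast instance $\J$, a set $\Oo_0$ of its messages, and distinct messages $P_X\notin\Oo_0$ for the bundles $X$ of $\Ll$, such that:
\begin{enumerate}
\item[(i)] every user has at most $d(\rho)$ interferers;
\item[(ii)] each $(t,\ell)$ code for $\I$ gives a code for $\J$ with the parameters \eqref{eq:params}, over the same alphabet, which is linear if the given code is;
\item[(iii)] for every $g\in\Pp(\J)$ we have $g(\all)=L$, and the polymatroid
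\[
f(X_1,\dots,X_k)=g(P_{X_1},\dots,P_{X_k}\mid\Oo_0)
\]
gives each bundle rank one and satisfies $\Ll$.
\end{enumerate}
\end{prop}

The proof occupies the next three subsections. A message has no interferers unless we assign some. In the first two subsections, each message receives a support that is separable from the union of the supports of its interferers, so (ii) follows from Lemma~\ref{lem:code}.

\subsection{The Case $\rho=3$}
Here $a=1$ and $\Oo_0=\emptyset$. For each bundle $X$ of $\Ll$, create a message $P_X$ with support $X$.

For a constraint $\Col(X;Y,Z)$ with recorded bundle $F$, create a message with support $F$ and interferers $P_X,P_Y,P_Z$. Its user gives $g(P_X,P_Y,P_Z)\le g(\all)-1\le2$.

For a constraint $\Sep(X;Y,Z)$, split a frame into bundles as $X\sqcup F\sqcup F'$. Create three messages:
\begin{itemize}
\item $M$, with support $X$ and interferers $P_Y,P_Z$;
\item $M'$, with support $F$ and interferers $P_X,M$;
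\item $M''$, with support $F'$ and interferers $P_X,M,M'$.
\end{itemize}
The last two users give $g(P_X,M)+2\le g(\all)\le3$. Hence $g(\all)=3$ and $P_X$ spans $M$. By \eqref{eq:tri}, $g(P_X\mid P_Y,P_Z)\ge g(M\mid P_Y,P_Z)=1$. This proves the proposition for $\rho=3$.

\subsection{The Case $2<\rho<3$}
Write $L=2a+s$. Then $a\ge2$, $1\le s<a$ and $\gcd(a,s)=1$. We have $d(\rho)=2$ if $s=1$, and $d(\rho)=3$ otherwise. For $g\in\Pp(\J)$, put $\eta=L-g(\all)\ge0$. All messages have rank $a$, so $g(M\mid M')=g(M'\mid M)$ for any two messages.

\subsubsection{Aligning two messages}
The following construction extends the alignment chains of \cite{BKL13,MCJ}.

\begin{defn}[Close Messages]
Let $k\in[s]$. Two messages $M,M'$ are $k$-close if there are a free set $\Phi$ of $LN$ registers and a set $T\subseteq\Phi$ of $(a+s-k)N$ registers such that $T$ is separable from $(\Phi\setminus T)\cup\supp(M)\cup\supp(M')$.
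\end{defn}
In particular, two messages are $k$-close if the union of their supports is a free set of $(a+k)N$ registers. To see this, extend the union to $\Phi$ and let $T$ be the added part.

\begin{lem}\label{lem:close}
Let $M,M'$ be $k$-close. One can add a number of messages bounded in terms of $\rho$, each with at most $d(\rho)$ interferers and with a support as in Lemma~\ref{lem:code}, so that $g(M'\mid M)\le k-\eta$ for every $g\in\Pp(\J)$.
\end{lem}
\begin{proof}
If $k=s$, add a message with support $T$ and interferers $M,M'$. Then $g(M,M')\le L-\eta-a$, which is the claim. This is the only case when $s=1$.

Let $k<s$. Split $T=T_1\sqcup T_2$ with $|T_1|=aN$ and $|T_2|=(s-k)N$. Add three messages:
\begin{itemize}
\item $M_1$, whose support consists of $T_2$ and $(a-s+k)N$ registers of $\Phi\setminus T$;
\item $M_2$, whose support lies in $T$ and contains $T_2$, with interferers $M,M'$;
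\item $M_3$, with support $T_1$ and interferers $M,M',M_1$.
\end{itemize}
The supports of $M_1$ and $M_2$ lie in $\Phi$, and each has $(a-s+k)N$ registers that the other lacks. Join $M_1$ to $M_2$ by a chain of new messages. Each step of the chain exchanges $sN$ registers, except possibly for a last step that exchanges $k'N$ registers. Here $k'\in\{0,\dots,s-1\}$ is the residue of $k+a$ modulo $s$. Apply the construction of this lemma to every step. The recursion stops after fewer than $s$ rounds, because $k,k+a,k+2a,\dots$ reaches $0$ modulo $s$.

By induction on the depth of the recursion and by \eqref{eq:tri}, we have $g(M_2\mid M_1)\le a-s+k$. Hence
\[
g(M_1\mid M,M')\ge g(M_2\mid M,M')-g(M_2\mid M_1)\ge s-k.
\]
The user of $M_3$ gives $g(M,M',M_1)\le a+s-\eta$. Subtracting, we obtain $g(M,M')\le a+k-\eta$.
\end{proof}

To \emph{align} two $1$-close messages means to apply Lemma~\ref{lem:close} to them with $k=1$.

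\subsubsection{Main messages}
Choose disjoint sets $C,D,\Theta,\Theta'$ of extra registers with $|C|=|D|=N$ and $|\Theta|=|\Theta'|=(a-2)N$. This is possible because $L-3\ge2a-2$. For a free set $S$ of $2N$ registers, each of them basic or in $C\cup D$, the symbol $\langle S\rangle$ denotes a newly created message with support $\Theta\cup S$. We call these the main messages.

Let $M=\langle S\rangle$, $M'=\langle S'\rangle$ and $M''=\langle S''\rangle$ be main messages, possibly with $M'=M''$. Suppose that $S$ is separable from $S'\cup S''$. The operation $\Dem(M\mid M',M'')$ does the following.
\begin{enumerate}
\item It forms a chain $M=M_0,M_1,\dots,M_{a-2}$, in which each step replaces $N$ registers of $\Theta$ by $N$ registers of $\Theta'$.
\item It aligns consecutive messages of the chain.
\item It gives the message $M_{a-2}$, whose support is $\Theta'\cup S$, the interferers $M',M''$.
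\end{enumerate}
By \eqref{eq:tri},
\begin{equation}\label{eq:dem}
g(M\mid M',M'')\ge g(M_{a-2}\mid M',M'')-g(M_{a-2}\mid M)\ge a-(a-2)=2.
\end{equation}
Each main message will be the first argument of at most one such operation, so the instance remains unicast.

\subsubsection{Points and lines}
Create $R=\langle C\cup D\rangle$. Put $\Oo_0=\{R\}$ and $\hat g=g(\cdot\mid R)$. The other main messages are of two kinds.
\begin{itemize}
\item A \emph{point} has the form $\langle X\cup C\rangle$ or $\langle X\cup D\rangle$, where $X$ is a bundle. Every point is aligned with $R$.
\item A \emph{line} has the form $\Lambda=\langle S\rangle$, where $S$ consists of basic registers. For every line we apply $\Dem(\Lambda\mid R,R)$.
\end{itemize}
They have three properties.
\begin{enumerate}
\item[(F1)] Every point $M$ has $\hat g(M)\le1$, because it is aligned with $R$.
\item[(F2)] Suppose that a point $M$ is aligned with a line $\Lambda$. By \eqref{eq:dem},
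\[
2\le\hat g(\Lambda)\le\hat g(M,\Lambda)\le g(M\mid R)+g(\Lambda\mid M)\le2-2\eta.
\]
Hence $\eta=0$, $\hat g(\Lambda)=2$, and $\Lambda$ spans $M$ in $\hat g$.
\item[(F3)] Suppose that $\Dem(M\mid M',M'')$ is applied and that $M'$ is a point. By \eqref{eq:loss} and \eqref{eq:dem},
\[
\hat g(M\mid M',M'')\ge2-g(R\mid M')\ge1.
\]
\end{enumerate}

\subsubsection{Imposing the constraints}
For each bundle $X$ of $\Ll$, split a frame into bundles as $X\sqcup F_X\sqcup F'_X$. Create the points $P_X=\langle X\cup C\rangle$ and $P'_X=\langle F_X\cup D\rangle$, and apply $\Dem(P_X\mid P'_X,P'_X)$. By (F1) and (F3), $\hat g(P_X)=1$.

For a constraint $\Col(X;Y,Z)$ with recorded bundle $F$, create a line $\Lambda=\langle Y\cup Z\rangle$. It is $1$-close to each of $P_X,P_Y,P_Z$. Indeed, let $\Phi$ consist of the frame $Y\sqcup Z\sqcup F$ and all extra registers, and let $T=\Phi\setminus(\Theta\cup Y\cup Z\cup C)$. This set consists of $F$ and plain registers, so the required separability follows from admissibility. Align $\Lambda$ with the three points. By (F2), $\hat g(P_X,P_Y,P_Z)\le2$.

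For a constraint $\Sep(X;Y,Z)$, create two points and two lines,
\[
M=\langle X\cup D\rangle,\quad M'=\langle F_X\cup C\rangle,\quad \Lambda=\langle X\cup F_X\rangle,\quad \Lambda'=\langle X\cup F'_X\rangle.
\]
Align $\Lambda$ with $P_X,M,M'$, and align $\Lambda'$ with $P_X,M$. For each of these pairs, the union of the supports is a free set of $(a+1)N$ registers. Then apply
\[
\Dem(M'\mid M,\Lambda')\qquad\text{and}\qquad\Dem(M\mid P_Y,P_Z).
\]
The first operation is allowed because $F_X\cup C$ and $X\cup D\cup F'_X$ are disjoint with a free union. The second is allowed because the constraint is admissible.

By (F2), $\hat g(P_X,M,M')\le2$ and $\Lambda'$ spans $P_X$. By (F3),
\[
\hat g(M'\mid P_X,M)\ge\hat g(M'\mid M,\Lambda')\ge1.
\]
So $\hat g(P_X,M)\le1$, which means that $P_X$ spans $M$. By \eqref{eq:tri} and (F3),
\[
\hat g(P_X\mid P_Y,P_Z)\ge\hat g(M\mid P_Y,P_Z)\ge1.
\]
Finally, (F2) applies at least once, so $g(\all)=L$. This proves the proposition for $2<\rho<3$.

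\subsection{The Case $\rho>3$}\label{sub:large}
Let $j=\lceil\rho\rceil-3$ and $\rho_0=\rho-j=(L-ja)/a\in(2,3]$. Admissibility does not depend on $\rho$, so we may start from the instance $\J_0$ built for $\rho_0$. Add messages $e_1,\dots,e_j$. Make all of them interferers of every old user, and give $e_i$ the interferers $e_1,\dots,e_{i-1}$.

Part (i) holds because $d(\rho)=d(\rho_0)+j$. For (ii), send the new messages uncoded. For (iii), every $g\in\Pp(\J)$ has $g(e_{[j]})=ja$. Hence $g(\cdot\mid e_{[j]})$, restricted to the old messages, is a feasible polymatroid for $\J_0$ and $\rho_0$. It remains to add $e_1,\dots,e_j$ to $\Oo_0$. This completes the proof of Proposition~\ref{prop:instance}.

\section{From Codes for $\J$ to Codes for $\I$}\label{sec:converse}
Let $\J=\J_\rho(\I,r)$ be the instance that Proposition~\ref{prop:instance} builds from the list of Proposition~\ref{prop:list}. We abbreviate
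\[
P_\sigma=P_{E_\sigma},\qquad \xi_j=P_{\rx_j},\qquad \nu_j=P_{\rv_j},\qquad \Oo=\Oo_0+P_{E_0},\qquad \Kk=\Oo\cup\nu_{[n]}.
\]
By those two propositions, every $g\in\Pp(\J)$ satisfies
\begin{align}
g(P_\sigma\mid\Oo,P_U)&=1/N\quad\text{for every test }(\sigma,U),\label{eq:test}\\
g(\xi_{[n]}\mid\Kk)&\le r/N.\label{eq:total}
\end{align}
In particular, for every user $(i,B)$ of $\I$, the tests (T1) give
\begin{equation}\label{eq:user}
g(\xi_i\mid\Kk)=g(\xi_i\mid\Kk,\xi_B)=1/N.
\end{equation}

\subsection{Broadcast Rates and Linear Codes}
\begin{prop}\label{prop:rates}
If $\beta(\J)=\rho$, then $\beta(\I)\le r$. The same holds for $\lambda_\F$ and for $\lambda$.
\end{prop}
\begin{proof}
Take a sequence of $(t,\ell)$ codes for $\J$, of the relevant kind, whose rates tend to $\rho$. Multiply the rank function of each code by $a/t$. The resulting functions are bounded, so a subsequence converges, and its limit lies in $\Pp(\J)$. Along this subsequence, \eqref{eq:total} and \eqref{eq:user} hold up to errors that tend to zero. Lemma~\ref{lem:minor} bounds the corresponding rate of $\I$ by $r+o(1)$.
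\end{proof}

\begin{prop}\label{prop:linear}
If $\J$ has an $(aT,LT)$ linear code over $\F$, then $t=T/N$ is an integer and $\I$ has a $(t,rt)$ linear code over $\F$.
\end{prop}
\begin{proof}
The rank function of the code, divided by $T$, lies in $\Pp(\J)$. Let $V_i$ be the column space of $\xi_i$ modulo the column space of $\Kk$. By \eqref{eq:user}, $\dim V_i=T/N$, and $V_i\cap\sum_{j\in B}V_j=0$ for each user $(i,B)$. By \eqref{eq:total}, the sum of all the $V_i$ has dimension at most $rt$. Bases of $V_1,\dots,V_n$, written in coordinates on this sum, form an encoding matrix for $\I$.
\end{proof}

\subsection{Nonlinear Codes That Attain the Rate}
A nonlinear code for $\J$ need not split its messages into subsymbols. We show that such a splitting can be recovered inside a single cell.

\begin{prop}\label{prop:exact}
Suppose that $\I$ has an acyclic set of size $r$, and that $\J$ has an $(a,L)$ code over an alphabet of size $Q$. Then $q=Q^{1/N}$ is an integer, and $\I$ has a $(1,r)$ code over an alphabet of size $q$.
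\end{prop}
\begin{proof}
\emph{Step 1: Classes.} Let $(\sigma,U)$ be a test and put $S=\Oo\cup P_U$. By \eqref{eq:test} and Lemma~\ref{lem:pointwise},
\[
\frac{|\Gamma(S+P_\sigma,\omega)|}{|\Gamma(S,\omega)|}=\frac{Q^a}{q}\qquad\text{for every }\omega.
\]
The value of the message $P_\sigma$ partitions $\Gamma(S+P_\sigma,\omega)$ into cells of the form $\Gamma(S,\omega')$. So $P_\sigma$ takes exactly $Q^a/q$ values on $\Gamma(S+P_\sigma,\omega)$. In particular $q$ is rational. Since $q^N=Q$, it is an integer.

Let the \emph{class} $\Pi_\sigma(\omega)$ be the set of values of $P_\sigma$ on $\Gamma(\Oo+P_\sigma,\omega)$. The pair $(\sigma,\emptyset)$ is also a test, so this class has $Q^a/q$ elements. It is contained in the set of values of $P_\sigma$ on the larger cell $\Gamma(S+P_\sigma,\omega)$, which has the same size. We conclude:
\begin{enumerate}
\item[$(*)$] For every test $(\sigma,U)$, the class $\Pi_\sigma(\omega)$ is the set of values of $P_\sigma$ on $\Gamma((\Oo\cup P_U)+P_\sigma,\omega)$. In particular, $\Pi_\sigma$ is constant on this cell.
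\end{enumerate}

\emph{Step 2: Choice of a cell.} Let $u$ be the vector of the messages outside $\Kk\cup\xi_{[n]}$. For the rank function $g$ of the code, \eqref{eq:total} gives
\[
H(\xi_{[n]}\mid\y,u)=an-g(\xi_{[n]}\mid\Kk)\ge an-r/N.
\]
Hence there is a cell $\Gamma_0=\Gamma(\Kk\cup\xi_{[n]},\omega_0)$ on which $(\xi_1,\dots,\xi_n)$ takes at least $Q^{an}q^{-r}$ values.

\emph{Step 3: On $\Gamma_0$, the class $\Pi_{\rx_j}$ depends only on the value of $\xi_j$.} Let $\omega,\omega'\in\Gamma_0$ agree at $\xi_j$. They differ only in $(\Oo\cup P_{O_j})+\nu_j$. By $(*)$ for the test $(\rv_j,O_j)$, there is a vector $\omega''\in\Gamma(\Oo+\nu_j,\omega)$ that agrees with $\omega'$ at $\nu_j$.

Message $j$ of $\I$ is requested by some user, so $(\rx_j,\{\rv_j\})$ is a test. It gives $\Pi_{\rx_j}(\omega)=\Pi_{\rx_j}(\omega'')$. The vectors $\omega''$ and $\omega'$ differ only in $\Oo\cup P_{O_j}$. So the test $(\rx_j,O_j)$ gives $\Pi_{\rx_j}(\omega'')=\Pi_{\rx_j}(\omega')$, as claimed.

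\emph{Step 4: Labels.} Suppose that $\Pi_{\rx_j}(\omega)$ and $\Pi_{\rx_j}(\omega')$ share a value, where $\omega,\omega'\in\Gamma_0$. By changing only $\Oo+\xi_j$, we can move both vectors inside $\Gamma_0$ so that $\xi_j$ takes this value, without changing their classes. By Step 3, the two classes are equal. So the classes $\Pi_{\rx_j}$ that occur on $\Gamma_0$ are pairwise disjoint, and there are at most $q$ of them.

Label these classes by distinct elements of $\mathbb{Z}_q$, and let $c_j(\omega)$ be the label of $\Pi_{\rx_j}(\omega)$. Put
\[
\mathcal{C}=\{(c_1(\omega),\dots,c_n(\omega)):\omega\in\Gamma_0\}\subseteq\mathbb{Z}_q^n.
\]
The value of $\xi_j$ in $\omega$ belongs to $\Pi_{\rx_j}(\omega)$. So each word of $\mathcal{C}$ accounts for at most $(Q^a/q)^n$ values of $(\xi_1,\dots,\xi_n)$. By Step 2, $|\mathcal{C}|\ge q^{n-r}$.

\emph{Step 5: Decoding inside $\mathcal{C}$.} Let $(i,B)$ be a user of $\I$, and suppose that $c_j(\omega)=c_j(\omega')$ for all $j\notin B+i$. For each such $j$ in turn, move $\omega$ within $\Gamma(\Oo+\xi_j,\omega)$ so that it agrees with $\omega'$ at $\xi_j$. By $(*)$ and Step 3, this changes no label. Now $\omega$ and $\omega'$ differ only in $(\Kk\cup\xi_B)+\xi_i$. By $(*)$ for the test $(\rx_i,\rv_{[n]}\cup\rx_B)$, we get $c_i(\omega)=c_i(\omega')$.

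Thus two words of $\mathcal{C}$ that agree outside $B+i$ also agree at $i$. Every translate of $\mathcal{C}$ has the same property.

\emph{Step 6: The code.} Let $A=\{i_1,\dots,i_r\}$ be the acyclic set. Two words of $\mathcal{C}$ that agree outside $A$ are equal. Otherwise, the last $i_k$ at which they differ would contradict Step 5. Since $|\mathcal{C}|\ge q^{n-r}$, the set $\mathcal{C}$ is the graph of a function $\psi:\mathbb{Z}_q^{[n]\setminus A}\to\mathbb{Z}_q^A$. Define
\[
\phi(x)=x_A-\psi(x_{[n]\setminus A}).
\]
The preimage of each codeword is a translate of $\mathcal{C}$. By Step 5, $\phi$ is a $(1,r)$ code for $\I$.
\end{proof}

\section{Conclusion}
For every rational $\rho>2$, the general index coding problem was reduced to the question whether a unicast instance with at most $\lceil\rho\rceil$ interferers per user has rate $\rho$. At the rates $5/2,7/3,9/4,\dots$, two interferers are enough. The reduction preserves the nonlinear problem and the linear problem over each finite field at the same time. So the dependence on the characteristic, the insufficiency of linear codes and undecidability all occur at every rational rate above two.

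Several questions are not settled here. The instances $\J$ do not have symmetric side information. The reduction multiplies the block length by $N$, so it says nothing about prime alphabets. It also concerns exact thresholds, and it does not rule out an algorithm that approximates $\beta$ to a prescribed accuracy.

\appendices
\section{Proof of Lemmas \ref{lem:minor} and \ref{lem:pointwise}}\label{app:general}
We use the following standard fact. If a subset of a finite abelian group $G$ has density $\mu$, then $G$ is covered by at most $1+\mu^{-1}\ln|G|$ of its translates. Indeed, $k$ random translates leave at most $|G|e^{-\mu k}$ elements uncovered on average.

\subsection{Proof of Lemma \ref{lem:minor}}
Let $u$ be the vector of the messages outside $\Kk\cup\xi_{[n]}$, and put $o=(\y,u)$. The messages are independent, so
\[
I(\xi_{[n]};o)=g(\xi_{[n]}\mid\Kk)\le c,\qquad
I\bigl(\xi_i;\,o,(\xi_j)_{j\notin B+i}\bigr)=g(\xi_i\mid\Kk,\xi_B)\ge b.
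\]
Only the ratio $c/b$ matters, so we may measure these quantities in bits.

Fix $0<\epsilon<b$ and a large block length $k$. Let each message of $\I$ have $\lfloor k(b-\epsilon)\rfloor$ bits. For each value of message $i$, draw a sequence of $k$ independent copies of $\xi_i$. Also draw a book of $2^{\lceil k(c+\epsilon)\rceil}$ sequences of $k$ independent copies of $o$. All draws are independent.

The server sends the index of a sequence of the book that is jointly typical with the $n$ sequences selected by the messages. By the covering lemma \cite[Lemma~3.3]{EGK}, such a sequence exists with probability tending to one. The user $(i,B)$ looks for the unique value of message $i$ whose sequence is jointly typical with the announced sequence and with the sequences of the messages that it knows. The sequence of a wrong value is independent of all of these. By the packing lemma \cite[Lemma~3.1]{EGK}, the probability of error tends to zero.

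For large $k$, some choice of the sequences therefore serves all users correctly on a set $W$ containing at least half of the message vectors. We remove the errors by translation; that this is possible for index coding was shown by Langberg and Effros \cite{LE}. Cover the group of message vectors by $O(k)$ translates of $W$. The server names a translate $W+z$ that contains $x$, and then encodes $x-z$. Each user shifts its side information by $z$, decodes, and shifts back. This costs $O(\log k)$ further bits. Letting $k\to\infty$ and then $\epsilon\to0$ gives $\beta(\I)\le c/b$.

Now suppose that the code is linear over $\F$. Its ranks are integers, so we may take $b$ and $c$ to be integers. Let $V_i$ be the column space of $\xi_i$ modulo that of $\Kk$. The sum of the $V_i$ has dimension at most $c$. For each user $(i,B)$, some $b$ vectors of $V_i$ are independent modulo $\sum_{j\in B}V_j$. So a suitable minor is a nonzero polynomial in the coordinates of $b$ vectors of $V_i$.

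Over a large enough extension $\F'$ of $\F$, we can choose $b$ vectors in each $V_i\otimes\F'$ so that none of these finitely many polynomials vanishes. They form a $(b,c)$ linear code for $\I$ over $\F'$. Restriction of scalars gives a linear code over $\F$ of the same rate. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:pointwise}}
The rank function $g$ of the code lies in $\Pp(\J)$. We claim that each defining constraint of $\Pp(\J)$ that holds with equality at $g$ also holds with equality at $g_\omega$. Note that $Q^{-g_\omega(S)}$ is the conditional probability of the codeword of $\omega$, given that the messages outside $S$ agree with $\omega$.
\begin{itemize}
\item Clearly $g_\omega(\emptyset)=0$. For a user $(i,B)$, decodability gives $\Gamma(B+i,\omega)=\Gamma(B,\omega)$ and $\Gamma(\{i\},\omega)=\{\omega\}$. Hence $g_\omega(i\mid B)=g_\omega(i)=a$.
\item If $g(\all)=L$, then $\y$ is uniform on its $Q^L$ possible values, so $g_\omega(\all)=L$.
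\item If $S\subseteq T$ and $g(S)=g(T)$, then $\y$ is independent of the messages in $T\setminus S$, given those outside $T$. So $g_\omega(S)=g_\omega(T)$.
\item The quantity $g(S)+g(T)-g(S\cup T)-g(S\cap T)$ is the mutual information between the messages in $S\setminus T$ and those in $T\setminus S$, given $\y$ and the messages outside $S\cup T$. If it is zero, these two groups of messages are independent under the uniform distribution on $\Gamma(S\cup T,\omega)$. Evaluating this independence at $\omega$ gives
\[
|\Gamma(S,\omega)|\,|\Gamma(T,\omega)|=|\Gamma(S\cup T,\omega)|\,|\Gamma(S\cap T,\omega)|,
\]
which is the same equality for $g_\omega$.
\end{itemize}
The remaining constraints are strict at $g$, and there are finitely many of them. Therefore $g+\epsilon(g_\omega-g)\in\Pp(\J)$ for some $\epsilon>0$. An affine identity that holds at this point and at $g$ also holds at $g_\omega$. \hfill$\square$

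\section{The Reductions Used in Theorem \ref{thm:undec}}\label{app:undec}
Both lemmas below are variants of known constructions. The first follows Chan and Grant \cite{CG}, and the second follows \cite{RSG,EEL}. We include proofs in the form that Theorem~\ref{thm:main} needs.

Every element of $\overline{\Gamma^*_k}$ is a polymatroid, and the zero function belongs to it. So only nonzero polymatroids need to be considered.

\begin{lem}\label{lem:entropic}
Given a nonzero integer-valued polymatroid $h$ on $[k]$, one can compute an instance $\I$ with $n$ messages and an integer $r\in[n]$ such that $\beta(\I)\le r$ if and only if $h\in\overline{\Gamma^*_k}$.
\end{lem}
\begin{proof}
Put $h_0=h([k])$. For each $S\subseteq[k]$, take a block $z_S$ of $h(S)$ messages and a block $u_S$ of $h_0-h(S)$ messages. Thus $n=2^kh_0$. Let $r=n-h_0$. For every $S$, we require that
\begin{itemize}
\item $z_S$ be decoded from $(z_{\{i\}})_{i\in S}$;
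\item $(z_{\{i\}})_{i\in S}$ be decoded from $z_S$;
\item all messages be decoded from $(z_S,u_S)$.
\end{itemize}
Each requirement stands for one user per message that is wanted and not already known, with exactly the stated side information.

Consider a $(t,\ell)$ code with $\ell\le(r+\epsilon)t$. The messages have joint entropy at least $(h_0-\epsilon)t$ given $\y$. The requirements imply
\[
h(S)-\epsilon\le\tfrac1tH(z_S\mid\y)=\tfrac1tH\bigl((z_{\{i\}})_{i\in S}\mid\y\bigr)\le h(S).
\]
The function of $S$ in the middle is a nonnegative combination of entropy functions. Since $\overline{\Gamma^*_k}$ is a closed convex cone \cite{ZY}, the inequality $\beta(\I)\le r$ implies $h\in\overline{\Gamma^*_k}$.

Conversely, let $Z_1,\dots,Z_k$ satisfy $|H(Z_S)-h(S)|<\epsilon$ for all $S$, in bits. Take $t$ independent copies. By source coding and the Slepian--Wolf theorem \cite{EGK}, there are functions $z_S$ of $Z_S^t$ and $u_S$ of $Z_{[k]}^t$, of lengths
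\[
\lceil t(h(S)+\epsilon)\rceil\qquad\text{and}\qquad\lceil t(h_0-h(S)+2\epsilon)\rceil
\]
bits, with the following property. With probability tending to one, $Z_S^t$ is decoded correctly from $z_S$, and $Z_{[k]}^t$ from $(z_S,u_S)$, for all $S$. For large $t$, all these decodings succeed on at least $2^{t(h_0-2\epsilon)}$ typical sequences.

Keep the first $th(S)$ bits of each $z_S$ and the first $t(h_0-h(S))$ bits of each $u_S$. The discarded bits number $O(\epsilon t)$, with a constant that depends only on $k$. Restrict to the successful sequences on which the discarded bits take their most frequent value. This leaves a set of at least $2^{t(h_0-O(\epsilon))}$ vectors in $(\mathbb{Z}_2^t)^n$, within which every requirement is met. The whole group is covered by $2^{t(r+O(\epsilon))}$ translates of this set, and the server names a translate that contains the message vector. Hence $\beta(\I)\le r+O(\epsilon)$ for every $\epsilon>0$.
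\end{proof}

\begin{lem}\label{lem:network}
Given an acyclic network with $r\ge1$ edges, one can compute an instance $\I$ with an acyclic set of size $r$ such that, for every $q$, the network is solvable over an alphabet of size $q$ if and only if $\I$ has a $(1,r)$ code over an alphabet of size $q$.
\end{lem}
\begin{proof}
Take one message for each source message and one for each edge. Each edge is requested by two users. One knows exactly the source messages, and the other knows exactly the inputs of the tail of the edge. Each nontrivial demand of a terminal becomes a user that knows exactly the inputs of that terminal. The users of the first kind make the edges an acyclic set.

Suppose that the network has $m$ source messages and that a $(1,r)$ code exists. Some codeword has at least $q^m$ preimages. Among them, the edges are functions of the sources, so each source vector occurs exactly once. The decoders of the other users, at this codeword, form a solution of the network.

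Conversely, take a solution over $\mathbb{Z}_q$. For each edge, broadcast its message minus the value that the solution computes for that edge from the source messages. The preimage of each codeword is a translate of the set of all runs of the solution, so every user can decode. Finally, delete any source message that nobody requests.
\end{proof}

\end{document}
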